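# The Price of Rotation Invariance under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Tao, Wan, Luo and Zhang (2026) proved that SignSGD and Lion find an $\ell_1$-stationary point with a dimension-free number $N$ of stochastic gradients when each noise coordinate has a bounded $p$th moment, $p\in(1,2]$. We determine how large an advantage over Euclidean methods this guarantee can yield from the tails alone. When curvature and noise are the same in all $d$ coordinates and $d$ is large, the best rotation-invariant algorithm needs $\Theta(d^{(2-p)/p}N)$ stochastic gradients. The factor is $1$ under finite variance and approaches $d$ as $p\to1$. The lower bound holds on a single instance for all randomized rotation-invariant algorithms, and norm-clipped SGD attains it. For $m\times n$ matrices with spectral moment bounds, Muon is optimal and beats the best rotation-invariant algorithm by a factor $\Theta(m^{(2-p)/p})$. With entrywise moment bounds, Muon itself loses a polynomial factor to Lion.

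**Keywords:** heavy-tailed noise, sign-based methods, oracle lower bounds, rotation invariance, Kashin subspaces

## 1 Introduction

SignSGD (Bernstein et al., 2018), Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) normalize each coordinate or each singular value of their update. Yu et al. (2026) attribute the success of these methods to heavy-tailed gradient noise. Let $q=p/(p-1)$, let $\Delta$ be the initial gap, and let $L$ and $\sigma$ be the sums of the coordinate-wise curvature and noise levels. They show that SignSGD and Lion reach $\mathbb E\|\nabla f\|_1\le\epsilon$ with $O(N)$ stochastic gradients, where

$$N:=\kappa\,(\sigma/\epsilon)^q,\qquad \kappa:=\Delta L/\epsilon^2 .$$

Clipping or normalizing the whole gradient also tolerates heavy tails, with the same power of $\epsilon$ (Zhang et al., 2020; Liu and Zhou, 2025). The comparison with normalized SGD in Appendix A of Yu et al. favors sign methods when curvature or noise is uneven across coordinates. When both are even, it gives no gain for any $p$. This leaves the role of the tails undecided.

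> If all coordinates have the same curvature and noise level, how far can heavy tails separate sign methods from methods that ignore the coordinate system?

We answer this question up to constants in high dimension.

- Every rotation-invariant algorithm needs $\Omega(d^{(2-p)/p}N)$ oracle calls. After an unknown rotation of the instance, so does every algorithm (Theorem 1).
- Norm-clipped SGD needs $O(d^{(2-p)/p}N)$ calls, so this separation cannot be enlarged (Theorem 2).
- For Muon the exact factor is $m^{(2-p)/p}$ under spectral moment bounds (Theorem 3). Under entrywise moment bounds, Muon's own symmetry costs it a factor of at least $n^{(2-p)/p}$ (Corollary 4).

## 2 Related Work

**Separations from SGD.** Jiang et al. (2024) and Tao et al. (2026a, 2026b) separate AdaGrad, SignSGD and Muon from SGD, the last also from SGD with momentum. Those lower bounds concern particular update rules, assume finite variance, and rely on uneven curvature or noise. Ours covers a whole symmetry class of algorithms, on problems that admit no such separation at $p=2$.

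**Dimension and heavy tails.** Zhang et al. (2020) observed that coordinate-wise clipping admits better upper bounds than norm clipping. Hübler et al. (2026) and Zhang and Lin (2026) obtain tight rates for Muon under a nuclear-norm moment bound. Their lower bounds apply to Muon too, and the comparison with Euclidean methods in Hübler et al. is between upper bounds. Liu (2025) distinguishes directional moments from norm moments and derives optimal rates for nonsmooth convex problems. Our Theorem 2 carries Liu's estimate of the clipping bias over to smooth nonconvex problems. Our main contribution is the lower bounds.

**Lower-bound techniques.** Chain functions, random rotations and oracles that reveal a direction with small probability come from Carmon et al. (2020) and Arjevani et al. (2023). Rotation invariance is known to hinder the learning of sparse targets (Ng, 2004; Warmuth et al., 2024). In our instance the signal is dense and the noise is sparse. Sparse nuisance noise also appears in a last-iterate lower bound of Peng et al. (2026). To our knowledge, the gated chain of Appendix A and its combination with Kashin subspaces are new.

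## 3 Vector Optimizers: Signs versus Rotation Invariance

The results of this section are proved in Appendices A and B.

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Pi_E$ for the orthogonal projection onto $E$. Constants in $O,\Omega,\Theta$ depend only on $p$. An *instance* is a function $f$ with an unbiased gradient oracle $g(x,\omega)$. Successive calls use i.i.d. seeds $\omega$.

**Assumption 1a.** The function $f:\mathbb R^d\to\mathbb R$ is twice differentiable, $f(0)-\inf f\le\Delta$, and $\nabla f$ is $(L/d)$-Lipschitz.

**Assumption 2a.** For all $x$ and $i$, $\ \mathbb E|g_i(x,\omega)-\nabla_if(x)|^p\le(\sigma/d)^p$.

Such instances satisfy the vector assumptions of Yu et al. with $\mathbf l_0=(L/d)\mathbf 1$, $\boldsymbol\sigma_0=(\sigma/d)\mathbf 1$ and $\mathbf l_1=\boldsymbol\sigma_1=0$. SignSGD, which is a special case of Lion, solves them with $O(N)$ calls whenever $\epsilon\le\min\{\sigma,\sqrt{\Delta L}\}$. Appendix C.1 recalls the proof.

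An *algorithm* chooses queries $x_1,\dots,x_T$ and an output $x_{T+1}$ from earlier responses and its own randomness. It may also see the exact values $f(x_t)$. A batch of size $B$ counts as $B$ calls.

For orthogonal $R$, the *rotated instance* has objective $f_R(x)=f(R^\top x)$ and oracle $Rg(R^\top x,\omega)$. An algorithm is *rotation invariant* if, for every instance and every $R$, the sequence $(R^\top x_t)$ produced on the rotated instance has the law of the sequence produced on the original one. Examples, all started at the origin, are SGD, normalized and norm-clipped SGD with any momentum and batch schedule, AdaGrad-Norm, and full-matrix AdaGrad.

### 3.2 Lower Bound

**Theorem 1.** *For each $p\in(1,2]$ there is $c_p>0$ with the following property. Let $\epsilon\le c_p\min\{\sigma,\sqrt{\Delta L}\}$ and $d\ge(\kappa N)^{q/2}$. There is an instance satisfying Assumptions 1a and 2a such that, for*
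$$T\le c_p\,d^{(2-p)/p}N,$$
*each of the following holds with probability at least $3/4$.*

1. *Any given rotation-invariant algorithm has $\min_{t\le T+1}\|\nabla f(x_t)\|_1>2\epsilon$.*
2. *Any given algorithm, run on a uniformly random rotation of the instance, has $\min_{t\le T+1}\|\nabla f_R(x_t)\|>2\epsilon/\sqrt d$.*

*Moreover, $\|\nabla f(x)\|_1\ge c_0\sqrt d\,\|\nabla f(x)\|$ for all $x$, where $c_0>0$ is an absolute constant.*

By the last property, SignSGD reaches Euclidean accuracy $\epsilon/\sqrt d$ on the unrotated instance with $O(N)$ calls. The separation therefore does not come from the choice of stationarity measure.

**Remark.** Table 1 of Yu et al. assigns normalized SGD the complexity $O(\Delta\|\mathbf l_0\|_\infty\|\boldsymbol\sigma_0\|_2^q\,\delta^{-q-2})$ for Euclidean accuracy $\delta$. At $\delta=\epsilon/\sqrt d$ this is $O(N)$. Theorem 1 shows that for $p<2$ this entry cannot hold uniformly in $d$ under their coordinate-wise noise assumption. The table understates the advantage of sign methods on these problems.

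### 3.3 Matching Upper Bound

**Theorem 2.** *Let $\nabla f$ be $\ell$-Lipschitz and $f(0)-\inf f\le\Delta$. Suppose that at every point the noise $\xi=g-\nabla f$ satisfies*
$$\mathbb E\|\xi\|^p\le\sigma_{\rm n}^p,\qquad \mathbb E|\langle e,\xi\rangle|^p\le\sigma_{\rm d}^p\quad\text{for all unit vectors }e .$$
*Let $0<\delta\le\sigma_{\rm d}\le\sigma_{\rm n}$. With a suitable step size and threshold, norm-clipped SGD achieves $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|\le4\delta$ whenever*
$$T\ge1024\,\Delta\ell\,\sigma_{\rm n}^2\,\sigma_{\rm d}^{\,q-2}\,\delta^{-q-2}.$$

For any coordinate-wise noise profile $\boldsymbol\sigma_0$, we may take $\sigma_{\rm n}=\|\boldsymbol\sigma_0\|_p$ because $\|\xi\|\le\|\xi\|_p$. We may take $\sigma_{\rm d}=\|\boldsymbol\sigma_0\|_2$ by Minkowski's inequality. Under Assumptions 1a and 2a, set $\delta=\epsilon/(4\sqrt d)$. A uniformly chosen iterate then has $\mathbb E\|\nabla f\|_1\le\epsilon$ after $O(d^{(2-p)/p}N)$ calls. Hence, in the regime of Theorem 1, the optimal complexity among rotation-invariant algorithms is

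$$\Theta\!\left(d^{\frac{2-p}{p}}\cdot\frac{\Delta L\,\sigma^{p/(p-1)}}{\epsilon^{(3p-2)/(p-1)}}\right).$$

## 4 Matrix Optimizers: Muon

The results of this section are proved in Appendix C.

### 4.1 Notations and Assumptions

Let $m\le n$ and $|\Xi|=(\Xi\Xi^\top)^{1/2}$. The goal is $\mathbb E\|\nabla f\|_*\le\epsilon$ in the nuclear norm. Rotation invariance now refers to all orthogonal maps of the Euclidean space $\mathbb R^{m\times n}$.

**Assumption 1b.** We have $f(0)-\inf f\le\Delta$, and $\nabla f$ is $(L/m)$-Lipschitz in the Frobenius norm.

**Assumption 2b.** At every point the noise $\Xi$ satisfies $\mathbb E|\Xi|^p\preceq(\sigma/m)^pI$.

Assumption 2b reduces to Assumption 2a on diagonal matrices. It differs from the matrix noise model of Yu et al. With $|\mathbf V_0|=(\sigma/m)I$ and $\mathbf V_1=0$, that model reads $\mathbb E\|\Xi\|^p\le(\sigma/\sqrt m)^p$. Under it and Assumption 1b, Theorem 2 already gives $O(N)$ for clipped SGD, matching their bound for Muon at every $p$. A different model is therefore needed to see an effect of the tails.

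### 4.2 Muon versus Rotation-Invariant Algorithms

**Theorem 3.** *There are $c_p,C_p>0$ such that the following holds for every $m\ge1$, $\epsilon\le c_p\min\{\sigma,\sqrt{\Delta L}\}$ and $n\ge C_pm^3N^3$, under Assumptions 1b and 2b.*

1. *The optimal complexity among all algorithms is $\Theta(N)$, and mini-batch Muon attains it.*
2. *The optimal complexity among rotation-invariant algorithms is $\Theta(m^{(2-p)/p}N)$.*

Only $n$ has to be large here. The factor is exact for every fixed $m$ and arbitrarily small $\epsilon$.

### 4.3 Lion versus Muon

Muon and Muonlight are themselves invariant under the rotations $X\mapsto XR$ with $R\in O(n)$, whether they use the exact matrix sign or Newton–Schulz iterations.

**Corollary 4.** *Let $\epsilon$ be as in Theorem 1 and let $n\ge(\kappa N)^{q/2}$. Impose Assumptions 1a and 2a on the $d=mn$ entries. Every algorithm invariant under the maps $X\mapsto XR$ needs $\Omega(n^{(2-p)/p}N)$ calls to make the expected entrywise $\ell_1$ norm of the gradient at most $\epsilon$. Lion needs $O(N)$.*

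## 5 How Spikes Hide the Gradient

This section explains the construction informally.

### 5.1 A Spike Costs Little Moment

Let $u=\mathbf 1/\sqrt d$ and $\tau=d^{1/p-1/2}$. If $I$ is a uniformly random coordinate, the spike $\tau e_I$ has the same coordinate-wise $p$th moments as $u$, although it is $\tau$ times longer. An oracle that reveals $u$ on rare calls can therefore reveal $u+\tau e_I$ instead, at a constant-factor cost in noise level.

A sign step is barely affected by one corrupted coordinate. A rotation-invariant algorithm, however, can only combine its responses linearly and add random directions. Any vector in the span of $k$ distinct vectors $u+\tau e_i$ has correlation at most $2\sqrt k/\tau$ with $u$. Recovering $u$ thus takes about $\tau^2=d^{(2-p)/p}$ rare calls.

### 5.2 Repeating the Cost along a Chain

We need to charge this cost $\Theta(\kappa)$ times in succession. There are three obstacles.

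First, a standard chain advances once $\langle u_k,x\rangle$ is large, and a long step in a weakly correlated direction achieves that. We make each link depend on the *angle* to $u_k$. A separate counter records progress and releases the previous direction.

Second, an algorithm might find a point whose gradient is long but sparse, and hence small in $\ell_1$. We confine all gradients to a Kashin subspace, on which the normalized $\ell_1$ and Euclidean norms are equivalent.

Third, two copies of the same spike can be cancelled. We spread each spike over $\lceil q\rceil$ coordinates, so that with high probability it has a coordinate shared with no other spike.

## 6 Conclusion

Heavy tails alone give sign methods a polynomial advantage over all rotation-invariant algorithms. Relative to the guarantee of Yu et al., its size is exactly of order $d^{(2-p)/p}$. Like the bounds of Arjevani et al. (2023), ours require a dimension polynomial in $1/\epsilon$. We do not determine the complexity at fixed total dimension as $\epsilon\to0$, or the exact price for uneven profiles. Adam is not rotation invariant, so only part 2 of Theorem 1 applies to it.

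## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- X. Chen et al. (2023). Symbolic discovery of optimization algorithms. *NeurIPS*.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*.
- F. Hübler, T. Pethick, S. Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- R. Jiang, D. Maladkar, A. Mokhtari (2024). Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
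- B. Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*.
- Z. Liu (2025). Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis. arXiv:2512.23178.
- Z. Liu, Z. Zhou (2025). Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*.
- C. McCarthy (1967). $c_p$. *Israel J. Math.*
- A. Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Y. Peng, Z. Tang, W. Jia (2026). The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381.
- G. Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- H. Tao, D. Yu, L. Zhang (2026a). When and why SignSGD outperforms SGD. arXiv:2605.06615.
- H. Tao, D. Yu, D. Zou, L. Zhang (2026b). When and why Muon wins. arXiv:2611.41906.
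- M. Warmuth, W. Kotłowski, M. Jones, E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.
- D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang (2026). Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.
- J. Zhang, T. Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## Appendix A. The Gated Chain

### A.1 Technical Lemmas

**Lemma A.1.** *Let $W\subset\mathbb R^D$ be a fixed subspace of dimension at most $D/400$. Let $\Gamma$ be spanned by at most $D/400$ independent standard Gaussian vectors. With probability at least $1-2e^{-D/800}$, all $w\in W$ and $\gamma\in\Gamma$ satisfy $|\langle w,\gamma\rangle|\le\frac14\|w\|\|\gamma\|$.*

We call such a pair of subspaces *nearly orthogonal*.

*Proof.* A $D_1\times D_2$ standard Gaussian matrix has norm at most $\sqrt{D_1}+\sqrt{D_2}+t$. For $D_1\ge D_2$, its least singular value is at least $\sqrt{D_1}-\sqrt{D_2}-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

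Let $G$ have the Gaussian vectors as columns, and take $t=\sqrt D/20$. Then $\|\Pi_WGc\|\le\frac3{20}\sqrt D\|c\|$ and $\|Gc\|\ge\frac{18}{20}\sqrt D\|c\|$ for all $c$. ∎

Call $(x_t)$ a *span sequence* if
$$x_t\in\operatorname{span}\{g_1,\dots,g_{t-1},\gamma_1,\dots,\gamma_t\},\qquad g_i=g(x_i,\omega_i),$$
where the $\gamma_i$ are i.i.d. standard Gaussian vectors independent of the seeds. The coefficients are unrestricted.

**Lemma A.2.** *Run any algorithm on a uniformly random rotation $R$ of a fixed instance of dimension greater than $2T$. Let $\tilde x_1,\dots,\tilde x_{T+1}$ be its points. On an enlarged probability space, $x_t=R^\top\tilde x_t$ is a span sequence for the unrotated instance.*

*Proof.* Condition on the seeds and on the algorithm's randomness. The run accesses $R$ only by computing $x_t=R^\top\tilde x_t$ and $\tilde g_t=Rg_t$, each time at a vector determined by earlier results. The value $f(x_t)$ requires no further access. By induction and invariance of Haar measure, given the history $(x_i,\tilde x_i,g_i,\tilde g_i)_{i<t}$, the map $R$ is uniform among the orthogonal maps with $Rx_i=\tilde x_i$ and $Rg_i=\tilde g_i$ for $i<t$.

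Let $U=\operatorname{span}\{x_i,g_i:i<t\}$. It follows that $x_t\in U+\mathbb Re$, where $e$ is conditionally uniform on the unit sphere of $U^\perp$. If $\tilde x_t\in RU$, we draw $e$ afresh. With a fresh standard Gaussian $\gamma'$, put
$$\gamma_t=\Pi_U\gamma'+\|\Pi_{U^\perp}\gamma'\|\,e .$$
The earlier $\gamma_i$ carry no information on $R$ beyond the history. So $\gamma_t$ is standard Gaussian given the seeds, the history and the earlier $\gamma_i$. Since $x_t\in U+\mathbb R\gamma_t$, induction gives the span property. ∎

For a rotation-invariant algorithm, $(x_t)$ has the law of its run on the unrotated instance. It therefore suffices to prove lower bounds for span sequences.

### A.2 The Hard Function

Split a Euclidean space orthogonally as $Y\oplus Z_1\oplus\dots\oplus Z_K\oplus O$. Write $y=\Pi_Yx$ and $z_k=\Pi_{Z_k}x$. Fix orthonormal $u_1,\dots,u_K\in Y$ and unit vectors $v_k\in Z_k$. With $r(z)=\sqrt{1+\|z\|^2}$ and $\hat z=z/r(z)$, define
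$$a_k=\langle u_k,y\rangle,\qquad w_k=a_k-\tfrac34r(y),\qquad s_k=\langle v_k,z_k\rangle-\tfrac12r(z_k).$$
The $w_k$ are the gates and the $s_k$ form the counter. At most one $w_k$ is positive, because $2(3/4)^2>1$.

Fix smooth nondecreasing functions $\varphi$ and $\psi$ such that:

- $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$, and $\varphi'\le2$;
- $\psi(a)=a$ on $[-9,9]$, $|\psi|\le10$, $\psi'\le1$, and $\psi'$ has compact support.

Let $P_k=\varphi(s_k-1)$ for $1\le k\le K$, with $P_0=1$ and $P_{K+1}=0$. With $M=24000$, set
$$F(x)=36\|y\|^2+\frac14\sum_{k=1}^Kr(z_k)-\Psi,$$
$$\Psi=\sum_{k=1}^K\Big(576P_{k-1}(1-P_k)\psi(a_k)+\big[\varphi(w_k)+M\varphi(s_k)+P_{k+1}\big]\psi(s_k)\Big).$$

The gradient has no component in $O$. Its other components are
$$\nabla_yF=72y-576\sum_kP_{k-1}(1-P_k)\psi'(a_k)u_k-\sum_k\varphi'(w_k)\psi(s_k)\big(u_k-\tfrac34\hat y\big),\tag{1}$$
$$\nabla_{z_k}F=\tfrac14\hat z_k-D_k\big(v_k-\tfrac12\hat z_k\big),\tag{2}$$
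where
$$D_k=\big[\varphi(w_k)+M\varphi(s_k)+P_{k+1}\big]\psi'(s_k)+M\varphi'(s_k)\psi(s_k)+\varphi'(s_k-1)E_k,\tag{3}$$
$$E_k=\psi(s_{k-1})+576(1-P_{k+1})\psi(a_{k+1})-576P_{k-1}\psi(a_k).$$
Terms involving $s_0$ or $a_{K+1}$ are omitted. By (1), $\nabla_yF$ is a multiple of $y$ plus $\sum_k\alpha_ku_k$, with
$$\alpha_k=-576P_{k-1}(1-P_k)\psi'(a_k)-\varphi'(w_k)\psi(s_k),\qquad|\alpha_k|\le600 .$$

**Lemma A.3.** *There are absolute constants $\ell_0,\Delta_0$ such that:*

1. *$\nabla F$ is $\ell_0$-Lipschitz and $F(0)-\inf F\le\Delta_0K$.*
2. *If $w_j\le0$ and $s_j\le0$ for all $j\ge k$, then $D_j=0$ for $j\ge k$ and $\alpha_j=0$ for $j>k$.*
3. *If $s_K\le0$, then $\|\nabla F(x)\|>1/6$.*

*Proof.* **Part 1.** The first two terms of $F$ have bounded Hessian and are minimized at $0$. Since $|\Psi|=O(K)$, the gap bound follows.

As a function of $(a,w,s)$, $\Psi$ is a sum of terms with bounded first and second derivatives. Each term involves at most five variables, and each variable occurs in at most three terms. So its partial derivatives and the operator norm of its Hessian are bounded independently of $K$. All derivatives involving $w_k$ vanish when $w_k\le0$, so at most one gate contributes.

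Along a unit direction in $x$, the $a_k$ are linear and
$$\sum_k\dot a_k^2\le1,\quad\sum_k\dot s_k^2\le\tfrac94,\quad\sum_k|\ddot s_k|\le\tfrac12,\quad|\dot w_k|\le\tfrac74,\quad|\ddot w_k|\le\tfrac34 .$$
The chain rule now bounds the Hessian of $F$.

**Part 2.** This follows from (3) and the formula for $\alpha_j$.

**Part 3.** The first two terms of (3) are nonnegative. The third vanishes unless $s_k\in(1,2)$, and its magnitude is at most $2\cdot11530$. Hence $D_k\ge0$ always, and $D_k\ge M-23060\ge1$ when $s_k\in[1,2]$.

Suppose that $\|\nabla F(x)\|\le1/6$. By (2), $\|\nabla_{z_k}F\|\ge D_k/2-1/4$, so every $D_k<1$.

If $s_k\le-2$, then $\|z_k\|\ge1$ and
$$\langle v_k-\tfrac12\hat z_k,z_k\rangle=s_k+\frac1{2r(z_k)}<0 .$$
Pairing (2) with $z_k/\|z_k\|$ would give $\|\nabla_{z_k}F\|\ge\frac1{4\sqrt2}>\frac16$. Thus every $s_k$ lies in $(-2,1)\cup(2,\infty)$.

If $s_k\in(-2,1)$, then $1>D_k\ge\varphi(w_k)+P_{k+1}$. This forces $w_k<1$ and, for $k<K$, also $s_{k+1}\in(-2,1)$.

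Let $k$ be the first index with $s_k<1$, which exists because $s_K\le0$. Then $P_j=1$ for $j<k$ and $P_j=0$ for $j\ge k$. The last sum in (1) has at most one nonzero term, of norm at most $35$. Therefore
$$\|y-8\psi'(a_k)u_k\|\le\frac{35+1/6}{72}<\frac12 .$$
So $|a_k|<9$, $\psi'(a_k)=1$ and $\|y-8u_k\|<1/2$. Since $w_k$ is $\frac74$-Lipschitz in $y$,
$$w_k\ge8-\tfrac34\sqrt{65}-\tfrac78>1,$$
a contradiction. ∎

### A.3 The Oracle and the Rate of Progress

Let $j(x)$ be the largest index with $\alpha_j\ne0$. If there is none, set $j(x)=0$, with $u_0=0$ and $\alpha_0=0$. A seed consists of $\chi\sim\mathrm{Bernoulli}(\theta)$ and an independent, bounded, mean-zero random vector $\zeta$, the *spike*. With $j=j(x)$, the oracle returns
$$g(x)=\nabla F(x)-\alpha_ju_j+\frac\chi\theta\,\alpha_j(u_j+\tau\zeta).\tag{4}$$
It is unbiased. Let $Y'=Y\cap\{u_1,\dots,u_K\}^\perp$.

**Proposition A.4.** *Let $\tau\ge1$ and $\rho,\theta\in(0,1]$. Put*
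$$\nu=\lfloor(\rho\tau/4)^2\rfloor,\qquad H=K(\nu+1),\qquad T=\lfloor H/(8\theta)\rfloor .$$
*Assume:*

- *(a) Each of $Y,Z_1,\dots,Z_K$ has dimension at least $4000H/\theta$.*
- *(b) With probability at least $15/16$, independent spikes $\zeta_1,\dots,\zeta_H$ satisfy, for all $c\in\mathbb R^H$ and $\bar\zeta=\sum_ic_i\zeta_i$,*
$$\|\Pi_{Y'}\bar\zeta\|\ge\rho\|c\|,\qquad\|\Pi_{Y'}\bar\zeta\|\ge4\max_k|\langle u_k,\bar\zeta\rangle| .$$

*Then $v_1,\dots,v_K$ can be fixed so that every span sequence for (4) satisfies $\min_{t\le T+1}\|\nabla F(x_t)\|>1/6$ with probability at least $3/4$.*

*Proof.* **The good event.** Call an oracle call a *hit* if $\chi=1$. Let $\zeta_i$ be the spike of the $i$th hit in the infinite seed sequence. For now, draw the $v_k$ independently and uniformly from the unit spheres of the $Z_k$. With $i\le H$ and $t\le T+1$, define
$$W=\operatorname{span}\{u_1,\dots,u_K,\Pi_Y\zeta_i\},\quad\Gamma=\operatorname{span}\{\Pi_Y\gamma_t\},\quad Q_k=\operatorname{span}\{\Pi_{Z_k}\zeta_i,\Pi_{Z_k}\gamma_t\}.$$
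Each is spanned by at most $3H/\theta$ vectors. We require three things.

- The first $T$ calls contain fewer than $H$ hits. By Markov's inequality this fails with probability at most $1/8$.
- The inequalities in (b) hold. This fails with probability at most $1/16$.
- The pairs $(W,\Gamma)$ and $(Q_k,\mathbb Rv_k)$ are nearly orthogonal. By (a) and Lemma A.1, this fails with probability at most $2(K+1)e^{-5K}\le1/16$.

This event depends only on the seeds, the $\gamma_t$ and the $v_k$. By averaging, fix the $v_k$ so that it has probability at least $3/4$. The rest of the proof is deterministic on this event.

**The invariant.** For $t\le T+1$, let $h_t<H$ be the number of hits before call $t$, and let $k_t=1+\lfloor h_t/(\nu+1)\rfloor\le K$. Let $j_i$ be the value of $j(x)$ at the $i$th hit. Define
$$V_t=O+\Gamma+\sum_kQ_k+\operatorname{span}\{u_j,v_j:1\le j<k_t\}+\operatorname{span}\{u_{j_i}+\tau\Pi_Y\zeta_i:i\le h_t\}.$$
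These spaces increase with $t$, contain $\gamma_1,\dots,\gamma_{T+1}$, and are preserved by $\Pi_Y$ and every $\Pi_{Z_k}$. We prove by induction that
$$g_1,\dots,g_{t-1}\in V_t\qquad\text{and}\qquad j_i\le\lceil i/(\nu+1)\rceil\ \text{ for all }i\le h_t.\tag{5}$$
This is vacuous for $t=1$. Assume it at time $t$ and write $k=k_t$. Then $x_t\in V_t$.

**The remaining gates are closed.** Write $\Pi_Yx_t=y=y_0+y_1$, with $y_1\in\Gamma$ and
$$y_0=\sum_{l<k}b_lu_l+\sum_{i\le h_t}c_i\big(\tau^{-1}u_{j_i}+\Pi_Y\zeta_i\big)\in W .$$
Fix $j\ge k$. By (5), an index $i\le h_t$ with $j_i=j$ satisfies $(k-1)(\nu+1)<i<k(\nu+1)$. There are at most $\nu$ such indices. Since $\Pi_{Y'}y_0=\Pi_{Y'}\bar\zeta$, condition (b) gives
$$|\langle u_j,y_0\rangle|\le\frac{\sqrt\nu}\tau\|c\|+|\langle u_j,\bar\zeta\rangle|\le\tfrac12\|\Pi_{Y'}\bar\zeta\|\le\tfrac12\|y_0\| .$$
Near orthogonality gives $\|y\|^2\ge\frac34(\|y_0\|^2+\|y_1\|^2)$, and hence
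$$a_j\le\tfrac12\|y_0\|+\tfrac14\|y_1\|\le\sqrt{5/12}\,\|y\|\le\tfrac34\|y\| .$$
Thus $w_j<0$. Also $z_j\in Q_j$, so $\langle v_j,z_j\rangle\le\|z_j\|/4$ and $s_j<0$. In particular $s_K<0$, and Lemma A.3(3) yields $\|\nabla F(x_t)\|>1/6$.

**The next response.** Let $t\le T$. By Lemma A.3(2), $j:=j(x_t)\le k$. Moreover, $\nabla F(x_t)-\alpha_ju_j$ is a combination of $y,z_1,\dots,z_K$ and the vectors $u_l,v_l$ with $l<k$. It therefore lies in $V_t$.

If call $t$ is a hit, its number is $i=h_t+1$, and $j_i\le k=\lceil i/(\nu+1)\rceil$. The additional term in (4) is a multiple of $u_{j_i}+\tau\zeta_i$. The components of this vector in $Y$, in each $Z_l$ and in $O$ all lie in $V_{t+1}$. This proves (5) at time $t+1$. ∎

**Rescaling.** For $\ell,\mu>0$, put
$$f(x)=\frac{\mu^2\ell_0}{\ell}\,F\!\left(\frac{\ell x}{\mu\ell_0}\right),\tag{6}$$
with oracle $\mu\,g(\ell x/(\mu\ell_0))$. Then $\nabla f$ is $\ell$-Lipschitz and the gap is at most $\mu^2\ell_0\Delta_0K/\ell$. Gradients and noise are multiplied by $\mu$, and span sequences remain span sequences. We will also use
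$$(\rho/4)^2K\tau^2\le H\le2K\tau^2.\tag{7}$$

## Appendix B. Analysis for Vector Optimizers

### B.1 Proof of Theorem 1

We use Kashin's theorem (Kashin, 1977; Pisier, 1989, Chapter 6) in the following form. There is an absolute constant $c_0\in(0,1)$ such that a uniformly random subspace $E\subset\mathbb R^d$ of any given dimension at most $3d/4$ satisfies, with probability greater than $1/2$,
$$\|x\|_1\ge c_0\sqrt d\,\|x\|\qquad\text{for all }x\in E.\tag{8}$$

**Parameters.** Let $c_1>0$ be sufficiently small in terms of $p$. Set
$$b=\lceil q\rceil,\qquad\tau=d^{1/p-1/2},\qquad\rho=\frac{c_0}4,\qquad K=\lfloor c_1\kappa\rfloor,$$
$$\ell=\frac Ld,\qquad\mu=\frac{12\epsilon}{c_0\sqrt d},\qquad\theta=\left(\frac{7200(6+2b)\,\epsilon}{c_0\sigma}\right)^{q}.$$
For small $c_p$ we have $K\ge1$ and $\theta\le1$. Note that $\tau^2=d^{1-2/q}$ and $\kappa^2\le\kappa N\le d^{2/q}$. By (7),
$$KH/\theta\le2c_1^2d,\qquad H\le2c_1d^{1-1/q}.\tag{9}$$
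In particular, for small $c_1$, we have $K\le d/8$ and $d\ge\max\{12,2b\}$.

**Subspaces.** Take a uniformly random pair of orthogonal subspaces $Y,Z$, each of dimension $\lfloor d/3\rfloor$. With positive probability, both $Y\oplus Z$ and $Y^\perp$ satisfy (8). Fix such a pair. Choose orthogonal $Z_1,\dots,Z_K\subset Z$, each of dimension at least $d/(8K)$. By (9), condition (a) holds. All gradients of $F$ lie in $Y\oplus Z$, which proves the last assertion of the theorem.

Choose the $u_k$ successively. The space $Y\cap\{u_1,\dots,u_{k-1}\}^\perp$ has dimension at least $d/9$. A vertex of its intersection with $[-1,1]^d$ therefore has at least $d/9$ coordinates equal to $\pm1$. Normalizing this vertex gives a unit vector with
$$\|u_k\|_\infty\le3/\sqrt d .$$

**Spikes.** Fix $b$ disjoint groups of $\lfloor d/b\rfloor$ coordinates. Choose one coordinate uniformly from each group, independently. Let $\zeta$ be the indicator vector of these coordinates times an independent uniform sign.

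Among $H$ spikes, the probability that some spike shares each of its coordinates with another spike is at most
$$H(2bH/d)^b\le H\,(4bc_1)^b\,d^{-b/q}\le(4bc_1)^b\le1/16 .$$
Outside this event, $\bar\zeta=\sum_ic_i\zeta_i$ satisfies $\|\bar\zeta\|\ge\|c\|$. It is supported on a set $J$ with $|J|\le bH$. By (9) we may assume $9K|J|/d\le c_0^2/256$. Hence
$$\sum_k\langle u_k,\bar\zeta\rangle^2\le(c_0/16)^2\|\bar\zeta\|^2.\tag{10}$$

For a unit vector $e\in Y^\perp$, (8) gives $c_0\sqrt d\le\sqrt{|J|}+\sqrt d\,\|e_{J^c}\|$. So $\|e_{J^c}\|\ge c_0/2$ and $\langle e,\bar\zeta\rangle^2\le(1-c_0^2/4)\|\bar\zeta\|^2$. Maximizing over $e$ gives $\|\Pi_Y\bar\zeta\|^2\ge c_0^2\|\bar\zeta\|^2/4$. Subtracting (10), we obtain
$$\|\Pi_{Y'}\bar\zeta\|\ge(c_0/4)\|\bar\zeta\| .$$
Together with (10), this proves condition (b).

**Admissibility.** The gap of the instance (6) is at most $144\ell_0\Delta_0c_1\Delta/c_0^2\le\Delta$, so Assumption 1a holds. Its noise is
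$$\xi=\mu\alpha_j\big[(\chi/\theta-1)u_j+(\chi/\theta)\tau\zeta\big].$$
We have $\|\chi/\theta\|_{L_p}=\theta^{-1/q}$, $\|\chi/\theta-1\|_{L_p}\le2\theta^{-1/q}$, and each coordinate of $\zeta$ has $p$th moment at most $2b/d$. Since $\tau d^{-1/p}=d^{-1/2}$, every coordinate of the noise satisfies
$$\|\xi_i\|_{L_p}\le\frac{600\,\mu\,(6+2b)}{\theta^{1/q}\sqrt d}=\frac\sigma d .$$
This is Assumption 2a.

**Conclusion.** By (7), $H/(8\theta)\ge c_p\tau^2N$ for small $c_p$. Proposition A.4 and (8) show that every span sequence has, with probability at least $3/4$,
$$\min_{t\le T+1}\|\nabla f(x_t)\|_1>c_0\sqrt d\,\mu/6=2\epsilon .$$
Lemma A.2 gives part 1. It also gives part 2, since $\|\nabla f_R(\tilde x_t)\|=\|\nabla f(x_t)\|\ge\|\nabla f(x_t)\|_1/\sqrt d$. ∎

### B.2 Proof of Theorem 2

Set
$$\lambda=64\sigma_{\rm n}(\sigma_{\rm d}/\delta)^{1/(p-1)},\qquad\Lambda=\sigma_{\rm n}^p\lambda^{2-p}\ge\delta^2,\qquad\eta=\frac{\delta^2}{16\ell\Lambda}\le\frac1{16\ell}.$$
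Start from $x_1=0$ and iterate $x_{t+1}=x_t-\eta\bar g_t$, where $\bar g=g\min\{1,\lambda/\|g\|\}$. Condition on the current point and write $G=\nabla f(x_t)$. By smoothness, the expected decrease of $f$ is at least $\eta A$, where
$$A=\langle G,\mathbb E\bar g\rangle-\tfrac12\eta\ell\,\mathbb E\|\bar g\|^2 .$$

**Small gradient: $\|G\|\le\lambda/2$.** Write $\bar g=(1-\vartheta)(G+\xi)$, where $0\le\vartheta\le\mathbf 1\{\|\xi\|>\lambda/2\}$. The event in the indicator has probability $\pi\le32^{-p}(\delta/\sigma_{\rm d})^q$. As in Liu (2025, Lemma 1), Hölder's inequality controls the bias through the directional moment:
$$|\mathbb E[\vartheta\langle G,\xi\rangle]|\le\|G\|\sigma_{\rm d}\pi^{1/q}\le\delta\|G\| .$$
Hence $\langle G,\mathbb E\bar g\rangle\ge\frac{31}{32}\|G\|^2-\delta\|G\|\ge\frac12\|G\|^2-\delta^2$.

Also $\|\bar g\|\le\|G\|+\min\{\|\xi\|,\lambda\}$, so $\mathbb E\|\bar g\|^2\le2\|G\|^2+2\Lambda$. Therefore
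$$A\ge\tfrac14\|G\|^2-2\delta^2\ge\delta\|G\|-3\delta^2 .$$

**Large gradient: $\|G\|>\lambda/2$.** With probability at least $15/16$, we have $\|\xi\|\le\lambda/4\le\|G\|/2$. In that case $\|\bar g\|\ge\lambda/4$ and the angle between $\bar g$ and $G$ is at most $30^\circ$, so $\langle G,\bar g\rangle\ge\lambda\|G\|/5$. In all cases, $\langle G,\bar g\rangle\ge-\lambda\|G\|$ and $\|\bar g\|^2\le2\lambda\|G\|$. Thus
$$A\ge\big(\tfrac3{16}-\tfrac1{16}-\tfrac1{16}\big)\lambda\|G\|\ge\delta\|G\| .$$

Summing over $t$ gives
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|\le3\delta+\frac{\Delta}{\eta\delta T}.$$
The right side is at most $4\delta$ once $T\ge16\Delta\ell\Lambda/\delta^4$. Finally, $\Lambda\le64\sigma_{\rm n}^2(\sigma_{\rm d}/\delta)^{q-2}$. ∎

## Appendix C. Analysis for Matrix Optimizers

### C.1 Upper Bounds in Theorem 3

**Muon.** Lemma 4 of Yu et al. (2026) states that matrix martingale differences satisfy
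$$\mathbb E\Big\|\sum_i\Xi_i\Big\|_*\le2\sqrt2\,\mathbb E\operatorname{tr}\Big(\sum_i\Xi_i\Xi_i^\top\Big)^{1/2}.$$
For an $m\times m$ matrix $A\succeq0$, Hölder's inequality gives $\operatorname{tr}A^{1/2}\le m^{1/q}(\operatorname{tr}A^{p/2})^{1/p}$. The map $A\mapsto\operatorname{tr}A^{p/2}$ is subadditive on positive semidefinite matrices (McCarthy, 1967). With Jensen's inequality, the mean noise of a batch of size $B$ therefore obeys
$$\mathbb E\|\bar\Xi\|_*\le\frac{2\sqrt2}B\,m^{1/q}\big(Bm(\sigma/m)^p\big)^{1/p}=2\sqrt2\,\sigma B^{-1/q}.$$

Muon without momentum subtracts $\eta$ times the polar factor of the batch gradient. This factor has operator norm at most $1$ and squared Frobenius norm at most $m$. Hence
$$f(X_{t+1})\le f(X_t)-\eta\|\nabla f(X_t)\|_*+2\eta\|\bar\Xi\|_*+\eta^2L/2 .$$
Take $\eta=\epsilon/(2L)$, $B=\lceil(23\sigma/\epsilon)^q\rceil$ and $\lceil4\kappa\rceil$ steps. The average expected nuclear norm of the gradient is then at most $\epsilon$, at a cost of $O(N)$ calls. On diagonal matrices with $m=d$, this is the $O(N)$ bound for SignSGD.

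**Clipped SGD.** Since $\|\Xi\|^p\le\operatorname{tr}|\Xi|^p$, we may take $\sigma_{\rm n}=\sigma m^{1/p-1}$. We claim that $\sigma_{\rm d}=\sigma/\sqrt m$ is also admissible.

Normalize so that $\sigma/m=1$. Write $\Xi=|\Xi|U$ with $\|U\|_{\rm op}\le1$, and let $\lambda_1,\dots,\lambda_m$ be the singular values of $\Xi$. For $\|E\|=1$,
$$\langle E,\Xi\rangle=\big\langle|\Xi|^{p/2}E,\ |\Xi|^{1-p/2}U\big\rangle .$$
For any bounded scalar random variable $\vartheta$, the Cauchy–Schwarz and Hölder inequalities give
$$\big|\mathbb E[\vartheta\langle E,\Xi\rangle]\big|^2\le\mathbb E\operatorname{tr}(E^\top|\Xi|^pE)\cdot\sum_i\mathbb E\big[\vartheta^2\lambda_i^{2-p}\big]\le\big(m\,\mathbb E|\vartheta|^q\big)^{2/q}m^{(2-p)/p}=m\|\vartheta\|_{L_q}^2 .$$
Duality proves the claim. Theorem 2 with $\ell=L/m$ and $\delta=\epsilon/(4\sqrt m)$ now gives $O(m^{(2-p)/p}N)$.

### C.2 Lower Bounds in Theorem 3

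**Rotation-invariant algorithms.** For a small absolute constant $c_1>0$, set
$$\tau=m^{1/p-1/2},\qquad\rho=\frac1{\sqrt2},\qquad K=\lfloor c_1\kappa\rfloor,$$
$$\ell=\frac Lm,\qquad\mu=\frac{12\sqrt2\,\epsilon}{\sqrt m},\qquad\theta=\left(\frac{21600\sqrt2\,\epsilon}\sigma\right)^q .$$
Let $J$ be the least multiple of $m$ that is at least $\max\{8H^2,4000H/\theta\}$. Let $A_1,\dots,A_J$ be the matrix units of $\mathbb R^{m\times(J/m)}$.

For $v\in\mathbb R^{J+K+KJ}$, put $\Phi(v)=m^{-1/2}I_m\otimes v^\top$. This map is an isometry, and all $m$ singular values of $\Phi(v)$ equal $\|v\|/\sqrt m$. Using matrices with two column blocks, define
$$Y'=\operatorname{span}\{[A_i\mid\Phi(e_i)]:i\le J\},\qquad u_k=[0\mid\Phi(e_{J+k})],$$
and $Y=Y'\oplus\operatorname{span}\{u_1,\dots,u_K\}$. Divide the remaining $KJ$ matrices $[0\mid\Phi(e_i)]$ equally into bases of $Z_1,\dots,Z_K$. Condition (a) holds. The construction uses $O(m^3N^3)$ columns, and we pad with zero columns up to $n$.

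Let $\zeta=\pm[A_i\mid0]$, with a uniform sign and a uniform index $i\le J$. With probability at least $15/16$, $H$ spikes have distinct indices. In that case $\|\Pi_{Y'}\bar\zeta\|=\|c\|/\sqrt2$ and $\langle u_k,\bar\zeta\rangle=0$. So condition (b) holds.

For $X\in Y\oplus Z_1\oplus\dots\oplus Z_K$, the right block carries at least half of $\|X\|^2$. Hence $\|X\|_*\ge\sqrt{m/2}\,\|X\|$.

The instance (6) satisfies Assumption 1b for small $c_1$. Let $i'$ be the row of the spike, which is uniform. The noise satisfies
$$\Xi\Xi^\top=\mu^2\alpha_j^2\Big[(\chi\tau/\theta)^2e_{i'}e_{i'}^\top+(\chi/\theta-1)^2I/m\Big].$$
This matrix is diagonal, so subadditivity of $t\mapsto t^{p/2}$ gives
$$\mathbb E|\Xi|^p\preceq(600\mu)^p\,\theta^{1-p}(1+2^p)\,m^{-p/2}I\preceq(\sigma/m)^pI .$$
This is Assumption 2b.

By Proposition A.4 and Lemma A.2, with probability at least $3/4$ the nuclear norm of the gradient exceeds $\sqrt{m/2}\,\mu/6=2\epsilon$ at every point produced with at most $H/(8\theta)$ calls. By (7), this number is $\Omega(m^{(2-p)/p}N)$.

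**All algorithms.** For $m=1$, the problem class is closed under rotations. Lemma A.2 and the construction above then recover the Euclidean lower bound $\Omega(N)$ for every algorithm.

Given such a one-row instance $f_0$, define $\Phi$ on its domain as above. Let $f(X)=f_0(\Phi^*X/\sqrt m)$, with oracle $\Phi(g_0)/\sqrt m$. Then $\nabla f$ is $(L/m)$-Lipschitz, $\|\nabla f\|_*=\|\nabla f_0\|$, and $|\Xi|=\|\xi_0\|I/m$. Each call to the new oracle is simulated by one call to the old one. The bound $\Omega(N)$ therefore holds for every $m$. ∎

### C.3 Proof of Corollary 4

Take the instance $(f_0,g_0)$ of Theorem 1 in dimension $n$. With $x=X^\top\mathbf 1/m$, define
$$f(X)=f_0(x),\qquad g(X,\omega)=\tfrac1m\mathbf 1\,g_0(x,\omega)^\top .$$
The gradient of $f$ is $L/(mn)$-Lipschitz, and each noise entry has $L_p$ norm at most $\sigma/(mn)$. The entrywise $\ell_1$ norm of $\nabla f(X)$ equals $\|\nabla f_0(x)\|_1$.

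A matrix algorithm induces a vector algorithm with queries $X_t^\top\mathbf 1/m$. Rotating the vector instance by $R$ replaces $f(X)$ by $f(XR)$ and transforms the oracle accordingly. The induced algorithm is therefore rotation invariant, and Theorem 1 applies. The bound for Lion is the $O(N)$ bound of Section 3.1 with $d=mn$. ∎
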